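\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Notation}{Notation}
\newtheorem{Observation}{Observation}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TE}{\mathbb{T}}
\allowdisplaybreaks

\title{The Minimax Risk of Estimating Continuous-Time Transfer Entropy between Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooper and Edgar asked how well the continuous-time transfer entropy rate can be estimated, and how an estimator of it would compare with time-binning. We answer both questions, in the minimax sense, for stationary networks of point processes whose intensities have finite memory, are bounded away from zero and infinity, and are $\beta$-H\"older in the event times. For fixed finite history windows and a record of length $T$, the minimax mean absolute error is
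$$\exp\Big(-(1+o(1))\sqrt{8\beta\log T\log\log T}\Big).$$
Thus no finite degree of smoothness yields a polynomial rate. The bound is attained by an estimator that needs only an upper bound on $\beta$, and the same threshold governs the detection of nonzero transfer entropy. For $\beta\geq1$ we also find the exact exponent of the plug-in estimator on binary bins, at the best small deterministic bin width: the constant $8\beta$ becomes $1/2$. Binning therefore needs a record of length $T^{16\beta+o(1)}$ to match the worst-case error that is achievable with length $T$.
\end{abstract}

\section{Introduction}

Whether one time series carries information about the future of another is a question asked of data in neuroscience, finance and the study of social networks. Schreiber's transfer entropy (TE) \cite{schreiber} is a standard way to make it quantitative. Often the data are lists of event times, such as spikes, trades or messages. Spinney, Prokopenko and Lizier \cite{spl} defined a TE rate for such data directly in continuous time, using history windows of lengths $s$ and $r$ for the destination and the source; see \cite{newton,wkp} for related notions. Cooper and Edgar \cite{ce} gave a measure-theoretic treatment and studied the passage from discrete to continuous time. Their Question 3, with the discussion that follows it, asks whether this rate can be estimated, how efficient an estimator can be, and how it would compare with time-binning.

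The closest earlier answer is that of Shorten, Spinney and Lizier \cite{ssl}. They represent a history by a fixed number of inter-event intervals and apply nearest-neighbour estimators of Kozachenko--Leonenko type \cite{kl}. They argue for consistency, and show on examples that binning performs worse. Finite-sample theory exists in discrete time (see \cite{santana} and the survey \cite{tsur}), and parametric Hawkes models with finite memory can be fitted at rate $T^{-1/2}$ \cite{davis}. For the nonparametric problem with time windows we know of no earlier rate of convergence and no lower bound.

We determine the minimax risk for stationary networks whose intensities have finite memory, are bounded above and below, and are $\beta$-H\"older in the event times. Only the source and the destination need be observed. Our main result, Theorem \ref{main}, states that for fixed finite windows the logarithm of the minimax mean absolute error is
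$$-\min_{k\geq1}\Big(\log k!+\frac{4\beta\log T}{k}\Big)+O\Big(\sqrt{\frac{\log T}{\log\log T}}\Big),$$
which is asymptotic to $-\sqrt{8\beta\log T\log\log T}$. The formula has a simple reading. A window contains $k$ events with probability about $1/k!$. It is then a point of a $k$-dimensional space, on which a divergence can be estimated to relative accuracy about $T^{-4\beta/k}$. The worst $k$ determines the risk.

Several ingredients come from earlier work. Victor \cite{victor} sorted spike trains by their number of events in order to estimate information. A similar balance between a factorial weight and a growing dimension occurs in regression on a Poisson covariate \cite{cadre}; see also \cite{ckm}. For independent data in a fixed dimension $k$, the exponent $4\beta/(4\beta+k)$ for integral functionals goes back to \cite{bickel,birge}. Our estimator follows the higher-order corrections of \cite{laurent,kp,robins,krish}. Here, however, the dimension grows, and the smoothness of the relevant densities must be derived from the dynamics. The lower bound needs a different construction from the usual one with random signs in the intensity. At a subpolynomial scale, even a small trace of those signs in the averaged law could be detected. We perturb survival functions instead, so that the signs cancel exactly until two histories collide.

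Sections \ref{sec:model} and \ref{sec:dens} define the model and express the TE rate through smooth densities. Section \ref{sec:est} constructs the estimator. Section \ref{sec:main} contains the lower bound, Theorem \ref{main}, and a sharp detection threshold. In Section \ref{sec:bin} we find the exact exponent of time-binning for $\beta\geq1$. We close with some open problems.

\section{Transfer entropy rate in a network of point processes}\label{sec:model}

Fix an integer $d\geq2$ and real numbers $s,r>0$, $W\geq\max(s,r)$, $B>1$ and $\beta>0$. Write $\beta=\ell+\gamma$ with $\ell$ an integer and $0<\gamma\leq1$. For a function $f$ on an open convex set, let
$$\|f\|_\beta=\max_{|\alpha|\leq\ell}\max\Big\{\sup|\partial^\alpha f|,\ \sup_{u\neq v}\frac{|\partial^\alpha f(u)-\partial^\alpha f(v)|}{|u-v|_1^{\gamma}}\Big\},$$
where $|\cdot|_1$ is the $\ell^1$ norm.

\begin{definition}
A {\em history} is a finite, possibly empty, list $((u_1,a_1),\dots,(u_n,a_n))$ of {\em ages} $0<u_1<\dots<u_n$ and {\em labels} $a_i\in\{1,\dots,d\}$. A function $\lambda$ of histories is {\em admissible} if
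\begin{itemize}
\item[1.] it is unchanged when events of age at least $W$ are deleted;
\item[2.] $1/B\leq\lambda\leq B$;
\item[3.] for each $n$ and each choice of labels, $\|\lambda\|_\beta\leq B$ as a function on the cone $\{0<u_1<\dots<u_n\}$.
\end{itemize}
\end{definition}

\begin{Example}
A nonlinear Hawkes intensity $\phi\big(\sum_ig_{a_i}(u_i)\big)$ is admissible for large $B$ if the kernels $g_a$ are smooth on $[0,\infty)$ and vanish on $[W,\infty)$, and $\phi$ is smooth, bounded, bounded away from zero, and has bounded derivatives. No additive structure is assumed in general, and an intensity may jump when an event occurs.
\end{Example}

Admissible functions $\lambda_1,\dots,\lambda_d$ define a stationary network by Poisson embedding \cite{bm}. Let $\mathcal N$ be a unit-rate Poisson process on $\mathbb R\times\{1,\dots,d\}\times[0,B]$. A point $(t,a,z)$ becomes an event of component $a$ if $z\leq\lambda_a(\xi_t)$, where $\xi_t$ is the history formed by the events in $(t-W,t)$. Call an interval of length $W$ a {\em gap} if $\mathcal N$ has no point in it. At the end of a gap the history is empty, whatever happened earlier. Gaps occur arbitrarily far in the past, so the rule has a unique solution. It is stationary, and component $a$ has intensity $\lambda_a(\xi_t)$. Its event counts are dominated by those of a Poisson process of rate $dB$.

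\begin{Notation}
$\mathcal P_\beta$ is the set of laws of these networks, and $\PP_0\in\mathcal P_\beta$ is the law with all $\lambda_a\equiv1$. The destination $X$ is component $1$ and the source $Y$ is component $2$. We observe $X$ and $Y$ on $[0,T]$. Positive constants $c,C$ may change from line to line and depend only on $d,s,r,W,B,\beta$, and on the degree $m$ of Section \ref{sec:est}. When a dimension $k$ is under discussion, $A$ denotes a quantity of the form $C^{k+1}$. We take $T$ large and put
$$L=\log T,\qquad\kappa=\sqrt{L/\log L},\qquad\Phi=\min_{k\geq1}\big(\log k!+4\beta L/k\big).$$
By Stirling's formula the minimum is attained at some $k\sim\sqrt{8\beta}\,\kappa$, and $\Phi\sim\sqrt{8\beta L\log L}$.
\end{Notation}

\begin{lemma}\label{mix}
Two runs of the construction that use the same points of $\mathcal N$ from time $t$ on, but arbitrary pasts, agree from time $t+u$ on, histories included, with probability at least $1-Ce^{-cu}$. If $E$ is determined by the network before $t$ and $E'$ by $(\xi_v)_{v\geq t+u}$, then
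$$|\PP(E\cap E')-\PP(E)\PP(E')|\leq C\,\PP(E)e^{-cu}.$$
\end{lemma}
\begin{proof}
Each of $\lfloor u/W\rfloor$ consecutive intervals after $t$ is a gap with probability $e^{-dBW}$, independently of the others and of the past. The two runs agree after any gap. For the second claim, give the second run an independent stationary past. Its version of $E'$ is then independent of $E$.
\end{proof}

\begin{definition}\label{rate}
The {\em window} $H_t$ is the history formed by the events of $X$ in $[t-s,t)$ and of $Y$ in $[t-r,t)$. Let $H_t^X$ be its $X$-part, and put
$$\lambda^{(s,r)}=\E[\lambda_1(\xi_0)\mid H_0],\qquad\lambda^{(s)}=\E[\lambda_1(\xi_0)\mid H^X_0].$$
The {\em transfer entropy rate} from $Y$ to $X$ is
$$\TE=\TE^{(s,r)}_{Y\to X}=\E\Big[\lambda^{(s,r)}\log\frac{\lambda^{(s,r)}}{\lambda^{(s)}}\Big].$$
\end{definition}

This is the rate of \cite{spl} for point processes; compare \cite[Section 9]{ce}. The definition also makes sense for infinite windows.

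\begin{Observation}\label{obs}
Let $D(x,y)=x\log(x/y)-x+y$. Then $\TE=\E D(\lambda^{(s,r)},\lambda^{(s)})$, and $D(x,y)\geq(x-y)^2/(2B)$ for $0<x,y\leq B$. In particular $0\leq\TE\leq C$.
\end{Observation}

\section{Construction of window densities}\label{sec:dens}

Let $\rho=\min(s,r)$ and $\rho'=\max(s,r)$. A {\em stratum} of dimension $k$ consists of the windows with $k$ events, a given list of labels, and a given number $j$ of events of age less than $\rho$. We identify it with the convex set
$$S=\{0<u_1<\dots<u_j<\rho<u_{j+1}<\dots<u_k<\rho'\},$$
where $j=k$ if $s=r$. The empty window is a stratum of dimension $0$ and volume $1$. There are at most $(k+1)2^k$ strata of dimension $k$, and each has volume $|S|\leq(2W)^k/k!$. Let $p$ be the Lebesgue density of $H_0$ on the strata, and let $q=\lambda^{(s,r)}p$.

The window $H_0^X$ is the case $r=0$, and everything in this section and the next applies to it as well. Writing $\Psi(p,q)=q\log(q/p)$, we have
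\begin{equation}\label{split}
\TE=\sum_{S\text{ of }H}J_S-\sum_{S\text{ of }H^X}J_S,\qquad J_S=\int_S\Psi(p,q)\,du .
\end{equation}

We use the standard likelihood formula for point processes \cite[Chapter 7]{dvj}. Given the network before time $-W$, the configuration $((t_i,a_i))_i$ of all its events in $[-W,0)$ has density
\begin{equation}\label{janossy}
\prod_i\lambda_{a_i}(\xi_{t_i})\,\exp\Big(-\int_{-W}^0\sum_a\lambda_a(\xi_t)\,dt\Big).
\end{equation}

\begin{lemma}\label{smooth}
On a stratum of dimension $k$, both $p$ and $q$ have versions that are at least $1/A$ and have norm $\|\cdot\|_\beta$ at most $A$.
\end{lemma}
\begin{proof}
We obtain $p(u)$ by integrating (\ref{janossy}) over the {\em invisible} events, meaning those of $[-W,0)$ outside the window, and then averaging over the past. For $q$ we first multiply by $\lambda_1(\xi_0)$. The term with no invisible events gives $p,q\geq B^{-k-1}e^{-dBW}$.

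For the upper bound, fix the events in $[-2W,-W)$ and let $N$ be their number. By finite memory we may let $\xi_t$ list all events in $[-2W,t)$. The $k$ visible ages and the points $\rho,\rho'$ cut $(0,W)$ into at most $k+3$ intervals. Fix the number $n_i$ of invisible events in the $i$th interval, and their labels, and let $n=\sum n_i$. The labels allowed in each interval do not depend on $u\in S$.

Write each invisible age as a convex combination of the endpoints of its interval. The coefficients range over a set of volume $\prod_i1/n_i!$ that does not depend on $u$, and the Jacobian is a product of $n$ interval lengths. For fixed coefficients, the order of all the events is the same for every $u\in S$.

Put $n'=k+n+N+1$. Each factor $\lambda_{a_i}(\xi_{t_i})$, and also $\lambda_1(\xi_0)$, is an admissible function on a single cone of dimension at most $n'$, composed with an affine function of $u$ whose linear coefficients lie in $[-1,1]$. Its norm is therefore at most $Cn'^C$. Split the integral in (\ref{janossy}) at the event times and rescale each piece to $[0,1]$. It becomes a sum of at most $n'$ terms, each a length times an average of functions of the same kind. So the integral, and by the chain rule the exponential factor, have norm at most $Cn'^C$.

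The integrand is thus a product of at most $2n'$ factors, each bounded by $C$ and of norm at most $Cn'^C$. By Leibniz's rule its norm is at most $C^{n'}$. Summing over the $n_i$ and the labels gives
$$\max(\|p\|_\beta,\|q\|_\beta)\leq C^{k+1}\,\E[C^N]\Big(\sum_{j\geq0}\frac{(dC)^j}{j!}\Big)^{k+3}\leq A,$$
since $N$ is dominated by a Poisson variable. The same bounds justify differentiating under the sums and integrals.
\end{proof}

\section{Construction of the estimator}\label{sec:est}

Fix an integer $m\geq\ell$, that is, $m\geq\beta-1$. Put
$$\eta=L^{-1/4},\qquad K=\lfloor L^{1/2}(\log L)^{-1/4}\rfloor,\qquad n=\lfloor T/(4L^2)\rfloor .$$
Since $n^\eta=\exp((1+o(1))L^{3/4})$ and $K^2=o(L)$, for every fixed $C$ we have
\begin{equation}\label{scales}
C^KK!=n^{o(\eta)},\qquad C^Kn^{-\beta(1-\eta)/K}\to0 .
\end{equation}
For $1\leq i\leq4n$ let $t_i=iL^2-s$, and define two random measures on windows by
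$$\mu_i^p(\phi)=\phi(H_{t_i}),\qquad\mu_i^q(\phi)=\frac1s\sum_{t\in X\cap[t_i,t_i+s)}\phi(H_t).$$

\begin{lemma}\label{blocks}
The pairs $(\mu_i^p,\mu_i^q)$ coincide with an i.i.d.\ sequence of pairs with the same marginal law, outside an event of probability $CTe^{-cL^2}$. If $S$ has dimension $k$, $\phi$ is bounded and vanishes off $S$, and $f\in\{p,q\}$, then
$$\mu_i^f(S)\leq C(k+1),\qquad\E\mu_i^f(\phi)=\int_S\phi f,\qquad\E\mu_i^f(\phi)^2\leq A\int_S\phi^2 .$$
\end{lemma}
\begin{proof}
For each $i$, keep $\mathcal N$ on $[(i-1)L^2,iL^2)$, supply a fresh independent past, and apply Lemma \ref{mix}. This gives the coupling.

Among the events $t\in X\cap[t_i,t_i+s)$ with $H_t\in S$, the last has all the others in its window. So there are at most $k+1$ of them. Since $\phi(H_t)$ is predictable, $\E\mu_i^q(\phi)=\E[\lambda_1(\xi_0)\phi(H_0)]=\int\phi q$. The last bound follows from $\mu(\phi)^2\leq\mu(S)\mu(\phi^2)$ and Lemma \ref{smooth}.
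\end{proof}

Divide the indices into four groups of size $n$, and let $\hat\mu_0^f,\dots,\hat\mu_3^f$ be the group averages, restricted to the stratum under discussion.

For an integer $N\geq1$, cut each of $(0,\rho)$ and $(\rho,\rho')$, if nonempty, into $N$ equal intervals. A {\em cell} of $S$ is a nonempty set obtained by prescribing the interval of each coordinate. Let $\mathcal V_N^j$ be the space of functions on $S$ that are polynomials of total degree at most $j$ on each cell.

\begin{lemma}\label{proj}
Let $S$ have dimension $k$.
\begin{itemize}
\item[1.] There are at most $N^k$ cells. Each is convex and has volume at least $1/(A\,k!\,N^k)$.
\item[2.] Each of $p,q$ is within $AN^{-\beta}$ of $\mathcal V_N^m$ in the supremum norm.
\item[3.] Suppose $1/A\leq|\omega|\leq A$ and $j\leq2m$. Let $\Pi$ be the orthogonal projection of $L^2(S,|\omega|du)$ onto $\mathcal V_N^j$. Then $\Pi\phi(x)=\int G(x,y)\phi(y)\,dy$, where $G(x,y)$ vanishes unless $x,y$ lie in a common cell $U$, and then $|G|\leq A/|U|$. In particular $\|\Pi\phi\|_\infty\leq A\|\phi\|_\infty$.
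\end{itemize}
\end{lemma}
\begin{proof}
A cell is a product of ordered simplices of side at least $c/N$, whose dimensions sum to $k$. This gives 1. Its $\ell^1$-diameter is at most $kW/N$, so 2 follows from Taylor's theorem and Lemma \ref{smooth}.

For 3, let $P$ be a polynomial of degree at most $2m$, and let $x_0$ maximize $|P|$ on the closure of $U$. Markov's inequality states that a polynomial of degree $j$ on $[0,1]$ satisfies $\|P'\|_\infty\leq2j^2\|P\|_\infty$. Applied on segments starting at $x_0$, it shows that $|P|\geq|P(x_0)|/2$ on $x_0+(U-x_0)/(16m^2+1)$. Hence
\begin{equation}\label{markov}
\sup_UP^2\leq\frac A{|U|}\int_UP^2 .
\end{equation}
On $U\times U$ we have $G(x,y)=\sum_ie_i(x)e_i(y)|\omega(y)|$ for an orthonormal basis $(e_i)$ with at most $\binom{k+2m}{2m}\leq A$ elements. Now apply (\ref{markov}).
\end{proof}

We extend $\Pi$ to measures by $\Pi\mu(x)=\int G(x,y)\mu(dy)$. For $k\geq1$ put
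$$h=n^{-(1-\eta)/k},\qquad M=\lceil h^{-1/2}\rceil,$$
so that $M^{-2}\leq h$ and $M^{2k}\leq4^kn^{1-\eta}$. For $k=0$ put $M=1$ and $h=0$; all approximation errors then vanish.

\begin{definition}\label{estimator}
Let $S$ have dimension $k\leq K$. For $f\in\{p,q\}$, the {\em pilot} $\tilde f$ is the projection of $\hat\mu_0^f$ onto $\mathcal V_{M^2}^m$ with weight $1$. Set $\hat J_S=0$ unless both pilots have positive infimum on $S$. If they do, then for $\mathbf f=(f_1,\dots,f_j)\in\{p,q\}^j$ let $\omega_{\mathbf f}=\partial_{f_1}\cdots\partial_{f_j}\Psi(\tilde p,\tilde q)$, and set
\begin{equation}\label{Jhat}
\hat J_S=\hat\mu_1^p(\omega_p)+\hat\mu_1^q(\omega_q)+\sum_{j=2}^3\frac1{j!}\sum_{\mathbf f\in\{p,q\}^j}\int_S\omega_{\mathbf f}\prod_{i=1}^j\big(\Pi_{\mathbf f}\hat\mu_i^{f_i}-\tilde f_i\big).
\end{equation}
Terms with $\omega_{\mathbf f}\equiv0$ are omitted. Here $\Pi_{\mathbf f}$ is the projection with weight $|\omega_{\mathbf f}|$ onto $\mathcal V^{2m}_{M^4}$ if $j=2$, and onto $\mathcal V^{2m}_{M^3}$ if $j=3$. The estimator $\hat\TE$ is obtained from (\ref{split}) by replacing $J_S$ with $\hat J_S$ in dimensions $k\leq K$, dropping the other strata, and truncating the result to $[0,L]$.
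\end{definition}

The estimator depends only on $s,r,m,T$ and the data. The second and third derivatives of $\Psi$ are
$$\frac q{p^2},\quad-\frac1p,\quad\frac1q\qquad\text{and}\qquad-\frac{2q}{p^3},\quad\frac1{p^2},\quad0,\quad-\frac1{q^2}.$$
So every weight in the double sum of (\ref{Jhat}) has constant sign. This is why the proof below needs no smoothness of the weights.

\begin{lemma}\label{stratum}
Suppose the pairs $(\mu_i^p,\mu_i^q)$ are independent. For all large $T$ and each stratum $S$ of dimension $k\leq K$, there is an event $E_S$ of probability at least $1-T^{-2}$ such that
$$\E\big[|\hat J_S-J_S|\,\mathbf 1_{E_S}\big]\leq A|S|h^{4\beta}+n^{-\eta/2}.$$
\end{lemma}
\begin{proof}
{\em The pilots.} Lemma \ref{proj} gives $\|\E\tilde f-f\|_\infty\leq Ah^\beta$. On a cell $U$ of the pilot grid, $\tilde f=\sum_i\hat\mu_0^f(e_i)e_i$, and $|e_i|\leq A|U|^{-1/2}$ by (\ref{markov}). By Lemma \ref{blocks}, $|U|^{-1/2}\hat\mu^f_0(e_i)$ is an average of $n$ independent variables whose absolute values and variances are at most $A/|U|$. Also $n|U|\geq n^\eta/(A\,k!)$. Bernstein's inequality and a union bound give
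$$\PP\big(\|\tilde f-\E\tilde f\|_\infty>n^{-\eta/4}\big)\leq An\exp\Big(-\frac{n^{\eta/2}}{A\,k!}\Big)\leq\frac1{2T^2},$$
where the last step uses (\ref{scales}). Let $E_S$ be the event that neither pilot deviates by this much. On $E_S$,
$$\|f-\tilde f\|_\infty\leq\delta:=A\big(h^\beta+n^{-\eta/4}\big).$$
By (\ref{scales}) and Lemma \ref{smooth}, $\delta\leq\frac12\inf f$ for large $T$, uniformly in $k\leq K$. So the pilots lie between $1/A$ and $A$, and Lemma \ref{proj} applies to the weights. From now on we condition on group $0$ and work on $E_S$.

{\em The bias.} Write $g_i=f_i-\tilde f_i$. Since $\Psi=p\,\partial_p\Psi+q\,\partial_q\Psi$, Taylor's theorem gives
$$J_S=\int_S(\omega_pp+\omega_qq)+\sum_{j=2}^3\frac1{j!}\sum_{\mathbf f}\int_S\omega_{\mathbf f}\prod_{i=1}^jg_i+O(A|S|\delta^4).$$
The linear terms of (\ref{Jhat}) are unbiased for the first integral. Fix $\mathbf f$, drop it from the notation, and let $N$ be $M^4$ or $M^3$ according as $j=2$ or $3$. Both grids refine the pilot grid, so $\Pi\tilde f_i=\tilde f_i$. The corresponding term of (\ref{Jhat}) therefore has mean $\int\omega\prod_i\Pi g_i$.

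By Lemma \ref{proj} we can write $g_i=\pi_i+v_i$, with $\pi_i\in\mathcal V_N^m$ and with $v_i$ and $\Pi v_i$ bounded by $AN^{-\beta}$. Then $\Pi g_i=\pi_i+\Pi v_i$. Expand both products in
$$\int_S\omega\Big(\prod_i(\pi_i+v_i)-\prod_i(\pi_i+\Pi v_i)\Big).$$
The terms of degree zero in the $v_i$ cancel. So do those of degree one, because a product of at most two $\pi_i$ lies in $\mathcal V_N^{2m}$, and $\omega$ has constant sign. For $j=2$ the rest is at most $A|S|M^{-8\beta}\leq A|S|h^{4\beta}$. For $j=3$ we have $N^{-\beta}\leq h^{3\beta/2}$ and $\|\pi_i\|_\infty\leq A\delta$, so the rest is at most $A|S|\delta h^{3\beta}$. The total bias is thus at most
$$A|S|\delta^4\leq A|S|h^{4\beta}+An^{-\eta}.$$

{\em The variance.} The signed measures $\nu_i=\hat\mu_i^{f_i}-f_i\,du$ are independent and centred, and
\begin{equation}\label{nu}
\E\nu_i(\phi)^2\leq\frac An\int_S\phi^2 .
\end{equation}
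So the linear terms have variance at most $A/n$. In the other terms, $\Pi\hat\mu_i^{f_i}-\tilde f_i=\Pi g_i+\Pi\nu_i$. After subtracting the mean, we are left with a sum over nonempty $I\subset\{1,\dots,j\}$ of the variables $\int G_I(y)\prod_{i\in I}\nu_i(dy_i)$, where
$$G_I(y)=\int_S\omega(x)\prod_{i\notin I}\Pi g_i(x)\prod_{i\in I}G(x,y_i)\,dx .$$
The kernel $G_I$ vanishes unless all the $y_i$ lie in one cell $U$, and is then bounded by $A|U|^{1-|I|}$. Applying (\ref{nu}) to one $\nu_i$ at a time bounds the second moment by
$$An^{-|I|}\int G_I^2\leq An^{-|I|}\sum_U|U|^{2-|I|}.$$
For $|I|=1$ this is at most $A/n$. For $|I|=2$ it is at most $AM^{4k}/n^2\leq An^{-2\eta}$. The case $|I|=3$ occurs only for $N=M^3$, and gives at most $A\,k!\,M^{6k}/n^3\leq A\,k!\,n^{-3\eta}$. The lemma now follows from (\ref{scales}).
\end{proof}

\section{Obtaining the minimax risk}\label{sec:main}

We first build networks that have positive TE but, on average, look like $\PP_0$. Let $k\geq1$ and $N\geq2k$ be integers with $h:=\rho/N\leq1$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\leq\varphi\leq1$. Each choice of integers $1\leq j_1<\dots<j_k\leq N$ gives a cube and a bump,
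$$U=\prod_{i=1}^k\big((j_i-1)h,\,j_ih\big),\qquad b_U(u)=\prod_{i=1}^k\varphi\big(u_i/h-j_i+1\big).$$
The cubes are disjoint and lie in $S=\{0<u_1<\dots<u_k<\rho\}$. For signs $\sigma=(\sigma_U)$ and a small constant $c_0$, put
$$F_\sigma=\delta\sum_U\sigma_Ub_U,\qquad\dot F_\sigma=\sum_{i=1}^k\partial_iF_\sigma,\qquad\delta=\frac{c_0h^{\beta+1}}k .$$

We regard these as functions of a history as follows. Ignore all events other than those of $X$ and $Y$. If the $k$ most recent remaining events exist and all belong to $Y$, evaluate $F_\sigma$ and $\dot F_\sigma$ at their ages. Otherwise let both be zero. Let $\PP_\sigma$ be the network with
\begin{equation}\label{alt}
\lambda_1=1-\frac{\dot F_\sigma}{1+F_\sigma},\qquad\lambda_a\equiv1\quad(a\geq2).
\end{equation}

\begin{lemma}\label{large}
If $c_0$ is small enough, independently of $k$ and $N$, then $\PP_\sigma\in\mathcal P_\beta$. Moreover, under $\PP_\sigma$,
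$$\TE^{(s',r')}_{Y\to X}\geq\frac{h^{2\beta}}{A\,k!}\qquad\text{for all }s',r'\in[\rho,\infty].$$
\end{lemma}
\begin{proof}
The function $\lambda_1$ depends only on the events of $X$ and $Y$ of age less than $\rho$. On each cone, $\lambda_1-1$ is either zero or $-\sum_i\partial_i\log(1+F_\sigma)$, evaluated at $k$ of the coordinates. A partial derivative of $\log(1+F_\sigma)$ of order $j\leq\ell+2$ is bounded by $C\delta h^{-j}$, uniformly in $k$. So a partial derivative of $\lambda_1-1$ of order $j\leq\ell+1$ is bounded by $Cc_0h^{\beta-j}$. Interpolating between consecutive orders gives $\|\lambda_1-1\|_\beta\leq Cc_0$. This proves admissibility for small $c_0$.

We have $\lambda^{(s',r')}=\lambda_1(\xi_0)$. Let $\lambda'$ be the conditional expectation of this variable given the network before $-W$ and given $X$ on $[-W,0)$. This conditioning includes the whole past of $X$, so Observation \ref{obs} gives
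$$2B\,\TE^{(s',r')}_{Y\to X}\geq\E(\lambda_1(\xi_0)-\lambda')^2 .$$
When $X$ has no event in $[-W,0)$, $\lambda'$ equals a function $\theta$ of the past before $-W$. Condition on that past and use (\ref{janossy}). The interval $[-W,0)$ is empty with probability at least $c$, and then $\lambda_1=1$. The configurations that consist only of $k$ events of $Y$ with ages in $S$ have density at least $1/A$. Since $|S|\leq e^\rho$,
\begin{align*}
\E(\lambda_1(\xi_0)-\lambda')^2&\geq\frac1A\,\E\Big[(1-\theta)^2+\int_S(\lambda_1-\theta)^2\Big]\\
&\geq\frac1A\int_S(\lambda_1-1)^2\geq\frac1A\int_S\dot F_\sigma^2 .
\end{align*}
Because $\int\varphi\varphi'=0$, the last integral equals
$$\delta^2\binom Nk\,k\,h^{k-2}\,\|\varphi'\|_2^2\,\|\varphi\|_2^{2k-2}.$$
Finally, $\binom Nkh^k\geq(\rho/2)^k/k!$.
\end{proof}

\begin{lemma}\label{hidden}
Let $\bar\PP$ be the average of $\PP_\sigma$ over independent fair signs, and let $n=\lceil8BT\rceil$. The laws of the observations under $\bar\PP$ and $\PP_0$ are within total variation distance $n^2(8h)^k+Ce^{-cT}$.
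\end{lemma}
\begin{proof}
By Lemma \ref{mix}, we may start each network from the empty history at time $-T$, at a cost $Ce^{-cT}$. Components other than $X$ and $Y$ play no role. The total rate of $X$ and $Y$ is at most $2B$, so their first $n$ events extend beyond time $T$ except with probability $Ce^{-cT}$. It therefore suffices to compare the laws of the first $n$ waiting times $w_i$ and labels $a_i$. Under $\PP_0$ the $w_i$ are independent and exponential with rate $2$.

Between events all ages grow at unit speed, so (\ref{alt}) says that
$$1-\lambda_1(\xi_t)=\frac d{dt}\log\big(1+F_\sigma(\xi_t)\big).$$
At the start, and immediately after any event, $F_\sigma=0$. Indeed, the newest event either belongs to $X$, or belongs to $Y$ and has an age outside the support of every bump. Let $\xi^i$ be the history just before the $i$th event. Over the $i$th waiting time we then have $\exp\int(1-\lambda_1)\,dt=1+F_\sigma(\xi^i)$. The likelihood ratio of $\PP_\sigma$ to $\PP_0$ is thus
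$$\prod_{i=1}^n\big(1+F_\sigma(\xi^i)\big)\lambda_{a_i}(\xi^i)=\prod_{i=1}^n\Big(1+F_\sigma(\xi^i)-\mathbf 1_{\{a_i=1\}}\dot F_\sigma(\xi^i)\Big).$$

The $i$th factor equals $1$ unless the $k$ youngest ages in $\xi^i$ lie in some cube $U$. In that case it has the form $1+\sigma_Uz_i$, where $z_i$ does not depend on $\sigma$. If no cube occurs twice, the average of the product over $\sigma$ is exactly $1$. So the total variation distance is at most the $\PP_0$-probability that some cube occurs twice.

The $k$ youngest ages in $\xi^i$ are $w_i,\ w_i+w_{i-1},\ \dots,\ w_i+\dots+w_{i-k+1}$. If $\xi^i$ and $\xi^j$ fall in the same cube, with $i<j$, then
$$|w_{j-l}-w_{i-l}|\leq2h\qquad\text{for }0\leq l<k.$$
Reveal the waiting times in order. Each of these $k$ constraints has conditional probability at most $8h$, whether or not the two ranges of indices overlap. Summing over the pairs $i<j$ completes the proof.
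\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Fix $d\geq2$, $s,r>0$, $W\geq\max(s,r)$, $B>1$ and $\beta>0$. Let
$$R(T)=\inf_{\tilde\TE}\ \sup_{\PP\in\mathcal P_\beta}\E\big|\tilde\TE-\TE^{(s,r)}_{Y\to X}\big|,$$
where the infimum is over all estimators based on $X$ and $Y$ in $[0,T]$. Then, as $T\to\infty$,
\begin{align*}
\log R(T)&=-\min_{k\geq1}\Big(\log k!+\frac{4\beta\log T}k\Big)+O\Big(\sqrt{\frac{\log T}{\log\log T}}\Big)\\
&=-(1+o(1))\sqrt{8\beta\log T\log\log T}.
\end{align*}
For each fixed integer $m\geq\beta-1$, the worst-case risk of the estimator $\hat\TE$ of Definition \ref{estimator} satisfies the same formula.
\end{theorem}
\begin{proof}
{\em Upper bound.} For large $T$ we have $\TE\in[0,L]$. So truncation cannot increase the error, and the error never exceeds $L$. There are $T^{o(1)}$ strata of dimension at most $K$. The failure of the coupling in Lemma \ref{blocks}, or of some event $E_S$, therefore contributes $O(L/T)$ to the risk.

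Every stratum satisfies $|J_S|\leq A|S|$. Also $n^{1-\eta}\geq T^{1-2\eta}$, with $n$ as in Section \ref{sec:est}. Summing Lemma \ref{stratum} over the strata gives
$$\E|\hat\TE-\TE|\leq\sum_{k=1}^K\frac{C^{k+1}}{k!}T^{-4\beta(1-2\eta)/k}+\sum_{k>K}\frac{C^{k+1}}{k!}+e^{-cL^{3/4}} .$$
Choose a constant $a$ so large that $\sum_{k>a\kappa}C^{k+1}/k!\leq e^{-\Phi}$ for large $T$. This is possible because
$$\log\lfloor a\kappa\rfloor!\sim\tfrac a2\kappa\log L\qquad\text{and}\qquad\Phi\sim\sqrt{8\beta}\,\kappa\log L.$$
Since $K/\kappa\to\infty$, only the terms $k\leq a\kappa$ of the first sum remain. Each is at most $\exp(O(\kappa)-(1-2\eta)\Phi)$, and $\eta\Phi=o(\kappa)$. Hence the risk is at most $\exp(-\Phi+O(\kappa))$, uniformly over $\mathcal P_\beta$.

{\em Lower bound.} Let $k$ attain the minimum in $\Phi$. With $n$ as in Lemma \ref{hidden}, take $N=\lceil8\rho(2n)^{2/k}\rceil$. For large $T$ we have $N\geq2k$, $cT^{-2/k}\leq h\leq1$ and $n^2(8h)^k\leq1/4$. By Lemma \ref{large}, every $\PP_\sigma$ has
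\begin{equation}\label{gap}
\TE\geq\epsilon_T:=\frac{T^{-4\beta/k}}{A\,k!}=\exp\big(-\Phi-O(\kappa)\big),
\end{equation}
while $\TE=0$ under $\PP_0$. By Lemma \ref{hidden}, the total variation distance between the observations under $\PP_0$ and $\bar\PP$ is at most $1/3$. So every estimator satisfies
$$\PP_0(\tilde\TE\geq\epsilon_T/2)+\bar\PP(\tilde\TE<\epsilon_T/2)\geq2/3.$$
It follows that $R(T)\geq\epsilon_T/6$.
\end{proof}

In practice one often wants only to know whether the TE is nonzero. That problem has the same threshold.

\begin{corollary}\label{detect}
In the setting of Theorem \ref{main}, there is a constant $C$ with the following properties.
\begin{itemize}
\item[1.] If $\epsilon\geq e^{-\Phi+C\kappa}$, the test that rejects when $\hat\TE>\epsilon/2$ separates $\{\TE=0\}$ from $\{\TE\geq\epsilon\}$, with error probabilities tending to zero uniformly over $\mathcal P_\beta$.
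\item[2.] If $\epsilon\leq e^{-\Phi-C\kappa}$ and $T$ is large, then for every test of $\PP_0$ against $\{\PP\in\mathcal P_\beta:\TE\geq\epsilon\}$, the two worst-case error probabilities sum to at least $2/3$.
\end{itemize}
Part 2 and the lower bound of Theorem \ref{main} remain true with $\TE^{(s',r')}_{Y\to X}$ in place of $\TE$, for any $s',r'\in[\rho,\infty]$.
\end{corollary}
\begin{proof}
Part 1 is Markov's inequality applied to the upper bound. Part 2 follows from (\ref{gap}) and Lemma \ref{hidden}. The last claim holds because Lemma \ref{large} covers all these windows.
\end{proof}

\section{Application: time-binning}\label{sec:bin}

Throughout this section $\beta\geq1$ and $0<\Delta\leq\Delta_0$, where $\Delta_0$ is a sufficiently small constant. Let $x_i$ and $y_i$ indicate whether $X$ and $Y$ have an event in the bin $[i\Delta,(i+1)\Delta)$. Put
$$Z_i^X=(x_{i-1},\dots,x_{i-\lfloor s/\Delta\rfloor}),\qquad Z_i=(Z_i^X,y_{i-1},\dots,y_{i-\lfloor r/\Delta\rfloor}).$$

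\begin{definition}
The {\em binned TE rate} is Schreiber's TE per unit time,
$$\TE_\Delta=\Delta^{-1}\big[\Ent(x_0\mid Z_0^X)-\Ent(x_0\mid Z_0)\big],$$
where $\Ent$ is Shannon entropy. The {\em plug-in estimator} $\hat\TE_\Delta$ is the same expression computed from the empirical law $\hat P$ of the observed pairs $(Z_i,x_i)$.
\end{definition}

In this section $n$ denotes the number of observed pairs, so that $T/2\leq n\Delta\leq T$. We write $\lambda_t=\lambda_1(\xi_t)$, and $\mathcal G$ for the past of the network before time $0$. The first lemma gives the exact order of convergence of discrete-time TE to continuous-time TE in this class.

\begin{lemma}\label{disc}
$c\Delta\leq\sup_{\PP\in\mathcal P_\beta}|\TE_\Delta-\TE|\leq C\Delta$.
\end{lemma}
\begin{proof}
{\em Upper bound.} Let $\pi=\PP(x_0=1\mid Z_0)/\Delta$, and define $\pi^X$ likewise from $Z_0^X$. Both lie in $[c,C]$, and they have the same mean. The entropy of a Bernoulli variable with mean $a$ is $-a\log a+a+O(a^2)$. Therefore
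$$\TE_\Delta=\E[\pi\log\pi]-\E[\pi^X\log\pi^X]+O(\Delta).$$
It suffices to show that $\E|\pi-\lambda^{(s,r)}|\leq C\Delta$; the case $r=0$ then handles $\pi^X$.

If no event occurs in $[0,t)$, then $|\lambda_t-\lambda_0|$ is at most $Bt$ times the number of events in $\xi_0$. Hence $\E|\lambda_t-\lambda_0|\leq Ct$. Moreover
$$\PP(x_0=1\mid\mathcal G)=\int_0^\Delta\E[\lambda_t\mid\mathcal G]\,dt+O(\Delta^2),$$
and $Z_0$ is a function of $H_0$. So $\pi$ is within $C\Delta$ of $\E[\lambda^{(s,r)}\mid Z_0]$ in $L^1$.

Except with probability $C\Delta$, no bin meeting the window holds two events, and no age is within $\Delta$ of $s$ or $r$. In that case, moving each event to the midpoint of its bin gives a window that is determined by $Z_0$ and lies in the stratum of $H_0$. By Lemma \ref{smooth}, $\lambda^{(s,r)}=q/p$ is $A$-Lipschitz on that stratum, and $A=C^{k+1}$ is integrable in the random dimension $k$. Thus $\lambda^{(s,r)}$ is within $C\Delta$ in $L^1$ of some function of $Z_0$. It is then within $2C\Delta$ of its conditional expectation given $Z_0$.

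{\em Lower bound.} Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,r/2]$ and to $0$ on $[r,\infty)$. Let $g_t$ be $\chi$ of the age at time $t$ of the latest event of $Y$. Take $\lambda_t=1+\epsilon g_t$, with all other intensities equal to $1$. This is admissible for small $\epsilon$, and $\lambda^{(s,r)}=\lambda_0$. The constants below do not depend on $\epsilon$.

Given $Y$, the process $X$ is Poisson. By Bayes' formula, $\bar\lambda_t:=\E[\lambda_t\mid H_t^X]$ equals $\Lambda(H_t^X)$, where for a finite set $x$ of ages
$$\Lambda(x)=1+\epsilon\,\frac{\E[g_0R_x]}{\E R_x},\qquad R_x=e^{-\epsilon\int_{-s}^0g_t\,dt}\prod_{u\in x}(1+\epsilon g_{-u}).$$
We have $\E R_x\geq e^{-s}$ and $\E|g_t-g_{t'}|\leq C|t-t'|$. If $x$ and $x'$ have at most $k$ points each, it follows that $|\Lambda(x)-\Lambda(x')|\leq A\epsilon^2$. If their points can also be paired at distances at most $2\Delta$, the bound improves to $A\epsilon^2\Delta$.

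Let $f$ be the value of $\Lambda$ at the midpoints of the occupied bins of $Z_0^X$. For $0\leq t\leq\Delta$, these midpoints can be paired with $H_t^X$ unless $X$ has two events in one bin, or an event in $[-s,-s+\Delta]\cup[0,\Delta]$. By Poisson domination, the expectation of $A$ over this exceptional event is $O(\Delta)$. Therefore
\begin{equation}\label{fclose}
\E|f-\bar\lambda_t|\leq C\epsilon^2\Delta .
\end{equation}

Define $\lambda^*$ by
$$e^{-\Delta\lambda^*}=\PP(x_0=0\mid\mathcal G)=\E\big[e^{-\int_0^\Delta\lambda_t\,dt}\bigm|\mathcal G\big].$$
The integral is determined by $\mathcal G$ unless $Y$ has an event in $[0,\Delta)$, so its conditional variance is $O(\Delta^3)$. With $\lambda'_t=\E[\lambda_t\mid\mathcal G]$, this gives $\lambda^*=\Delta^{-1}\int_0^\Delta\lambda'_t\,dt+O(\Delta^2)$.

The conditional mutual information $\Delta\TE_\Delta$ is at most the mean divergence of the law of $x_0$ given $\mathcal G$ from any law that depends only on $Z_0^X$. Choose the Bernoulli law with mean $1-e^{-\Delta f}$. By data processing, the divergence is at most that between Poisson laws with means $\Delta\lambda^*$ and $\Delta f$, which is $\Delta D(\lambda^*,f)$. Convexity then gives
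$$\TE_\Delta\leq\frac1\Delta\int_0^\Delta\E D(\lambda'_t,f)\,dt+C\Delta^2 .$$

Since $f$ is $\mathcal G$-measurable, $\E D(\lambda'_t,f)=\E D(\lambda_t,f)-\E D(\lambda_t,\lambda'_t)$. On $[1,1+\epsilon]^2$ we have $|\partial_yD|\leq\epsilon$, so (\ref{fclose}) gives $\E D(\lambda_t,f)\leq\TE+C\epsilon^3\Delta$. With probability $e^{-r}$, $Y$ has no event in $[-r,0)$, and then $g_t$ is the indicator that $Y$ has an event in $[0,t)$. Hence
$$\E D(\lambda_t,\lambda_t')\geq c\,\E\Var(\lambda_t\mid\mathcal G)\geq c\epsilon^2t.$$
Altogether $\TE_\Delta\leq\TE-c\epsilon^2\Delta+C\epsilon^3\Delta+C\Delta^2$. Fix $\epsilon$ small, and then $\Delta_0$.
\end{proof}

Let $P$ be the law of $(Z_0,x_0)$. By Lemma \ref{mix}, the indicators of a set $E$ at indices $i$ and $j$ have covariance at most $CP(E)e^{-c|i-j|\Delta}$. Summing gives
\begin{equation}\label{empvar}
\Var\hat P(E)\leq CP(E)/T .
\end{equation}

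\begin{lemma}\label{samp}
Let $k\geq1$ and $Q=(1+(s+r)/\Delta)^k\leq T$. Uniformly over $\mathcal P_\beta$,
$$\E|\hat\TE_\Delta-\TE_\Delta|\leq\frac{CL}\Delta\sqrt{\frac QT}+\frac A{k!}\log\frac1\Delta .$$
\end{lemma}
\begin{proof}
We treat $\Ent(x_0\mid Z_0)$; the other entropy is handled in the same way. It equals $\sum_z\psi(P(z,0),P(z,1))$, where
$$\psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b.$$
The function $\psi$ is nonnegative, nondecreasing, concave and homogeneous of degree one.

At most $Q$ patterns $z$ contain $k$ or fewer ones. For $a,a'\in[0,1]$ and $t=|a-a'|$,
$$|a\log a-a'\log a'|\leq t\log(e/t)\leq3Lt+T^{-2}.$$
By (\ref{empvar}) and the Cauchy--Schwarz inequality, these patterns contribute a mean error of at most $CL\sqrt{Q/T}$.

The other patterns have total probability $\bar p\leq A/k!$, and they are followed by $x_0=1$ with total probability at most $B\Delta\bar p$. By concavity and homogeneity, both their true contribution and their mean empirical contribution are at most
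$$\psi(\bar p,B\Delta\bar p)\leq C\bar p\,\Delta\log(1/\Delta).$$
Dividing by $\Delta$ gives the claim.
\end{proof}

The next lemma is a form of the undersampling bias of plug-in estimators (compare \cite{paninski}).

\begin{lemma}\label{under}
If $1\leq k\leq r/(12\Delta)$ and $T\Delta^{k-1}\leq1/2$, then
$$\E_0\hat\TE_\Delta\geq\frac1{A\,k!}-CT^{-1/2}.$$
\end{lemma}
\begin{proof}
Let $l=\lfloor r/\Delta\rfloor$. Call a pattern $z$ {\em special} if its $X$-part is zero and its $Y$-part has exactly $k$ ones, all at lags in $(l/3,2l/3]$. There are at least $r/(6\Delta)\geq2k$ such lags. Under $\PP_0$ the bins are independent, so
$$\PP_0(Z_i\text{ is special},\ x_i=1)\geq\frac{\Delta}{A\,k!}.$$

Condition on $Z_i=z$, with $z$ special, and on $x_i=1$. The equality $Z_j=z$ requires a shifted copy of the $k$ ones. If $0<|j-i|\leq l/3$, this copy lies inside the window of $i$ and meets a bin known to be empty. If $|j-i|>l/3$, it uses $k$ bins not known to be occupied, and so has probability at most $\Delta^k$. Since $n\Delta^k\leq1/2$, the pattern $z$ occurs at no other index with conditional probability at least $1/2$.

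Let $V$ count the indices $i$ at which $x_i=1$ and $Z_i$ is special and occurs only once. We have shown that $\E_0V\geq n\Delta/(A\,k!)$. If $n_z$ is the number of occurrences of $z$, and $z^X$ is its $X$-part, then
$$\hat\TE_\Delta=\frac1{n\Delta}\sum_zn_z\,KL\big(\hat P(\cdot\mid z)\,\big\|\,\hat P(\cdot\mid z^X)\big),$$
and every term is nonnegative. On the event $E=\{\hat P(x=1\mid Z^X=0)\leq1/2\}$, each index counted by $V$ contributes at least $\log2$ to the sum.

We have $P(Z^X=0)\geq e^{-s}$ and $P(x=1)\leq\Delta_0$. So (\ref{empvar}) and Chebyshev's inequality give $\PP_0(E^c)\leq C/T$. As $V$ is at most the number of events of $X$ in $[0,T]$, the Cauchy--Schwarz inequality gives $\E_0[V\mathbf 1_{E^c}]\leq CT^{1/2}$. The lemma follows.
\end{proof}

\begin{theorem}\label{binning}
In the setting of Theorem \ref{main}, suppose $\beta\geq1$. For every sufficiently small fixed $\Delta_0>0$,
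$$\inf_{0<\Delta\leq\Delta_0}\ \sup_{\PP\in\mathcal P_\beta}\E|\hat\TE_\Delta-\TE|=\exp\Big(-(1+o(1))\sqrt{\tfrac12\log T\log\log T}\Big).$$
\end{theorem}
\begin{proof}
Put $\Gamma=\sqrt{\frac12L\log L}$. If $k\sim aL/\Gamma$ for a constant $a>0$, then $\log k!\sim a\Gamma$ and $\log A=o(\Gamma)$. Fix $\epsilon\in(0,1/2)$ and let $\Delta^*=e^{-(1-\epsilon)\Gamma}$.

For $\Delta^*\leq\Delta\leq\Delta_0$, apply Lemma \ref{samp} with $k=\lfloor L/\Gamma\rfloor$. Then $Q\leq T^{1-\epsilon+o(1)}$, so the sampling error is at most $e^{-(1-o(1))\Gamma}=o(\Delta^*)$, uniformly in this range. By Lemma \ref{disc}, the worst-case risk lies between $c\Delta$ and $C\Delta$. In particular it is at least $c\Delta^*$ throughout the range, and at most $C\Delta^*$ at $\Delta=\Delta^*$.

For $\Delta<\Delta^*$, take $k=\lceil L/((1-\epsilon)\Gamma)\rceil+2$. Then $T\Delta^{k-1}\leq\Delta$, and Lemma \ref{under} applies. Since $\TE=0$ under $\PP_0$, the risk is at least $\exp(-(1+o(1))\Gamma/(1-\epsilon))$, uniformly in this range. Now let $\epsilon\downarrow0$.
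\end{proof}

Inverting the two rates gives the comparison that Cooper and Edgar asked for.

\begin{corollary}
Suppose $\beta\geq1$ and $\epsilon\downarrow0$. The record lengths beyond which the worst-case risk is at most $\epsilon$ satisfy
$$\log T_{\rm optimal}\sim\frac{\log^2(1/\epsilon)}{16\beta\log\log(1/\epsilon)},\qquad\log T_{\rm binned}\sim\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)},$$
where binning uses the best $\Delta\leq\Delta_0$. Hence $T_{\rm binned}=T_{\rm optimal}^{16\beta+o(1)}$.
\end{corollary}
\begin{proof}
If $\log(1/\epsilon)\sim\sqrt{aL\log L}$, then $\log L\sim2\log\log(1/\epsilon)$. So $L\sim\log^2(1/\epsilon)/(2a\log\log(1/\epsilon))$. Take $a=8\beta$ and $a=1/2$.
\end{proof}

\section{Conclusion}

For smooth networks with finite memory and intensities bounded above and below, the TE rate can be estimated uniformly, but only at a subpolynomial rate. The plug-in estimator on binary bins falls far short of that rate. These statements are asymptotic and worst-case. We make no claim about the performance of $\hat\TE$ on short records, and smaller models may allow much faster rates. We end with three problems.

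Our lower bound applies to every estimator, including those based on nearest neighbours, but we have not found the exponent of any such method.

\begin{Question}
Does an estimator of Kozachenko--Leonenko type, applied stratum by stratum and suitably corrected for bias, attain the constant $8\beta$?
\end{Question}

The lower bound also holds for infinite windows, by Corollary \ref{detect}. Our upper bound does not cover them, because $X$ on its own need not have finite memory.

\begin{Question}
What is the minimax risk over $\mathcal P_\beta$ when $s=r=\infty$?
\end{Question}

Finally, the factor $1/k!$ reflects the Poisson-like tail of the number of events in a window. An absolute refractory period, which our lower bound on the intensities excludes, would bound that number. For a diffusion, every window is infinite-dimensional.

\begin{Question}
What replaces Theorem \ref{main} for networks with refractory periods, and for diffusions whose drift depends on a window of the past?
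\end{Question}

\end{document}
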